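# State-Temporal Compression in Reinforcement Learning With Tight Horizon-Free Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guo *et al.* proved that merging states within distance $\epsilon$ in the reward-restricted geodesic (RRG) metric costs $O(\epsilon/(1-\gamma))$ in value. Over an infinite horizon, their bound exceeds the range of the value function as soon as two states are merged. We show that the same partition into $N$ abstract states supports a policy with loss at most $\epsilon(1+\log_2 N)$, for every horizon and discount factor. This policy is optimal for an abstract model that represents each abstract state by a stage-dependent anchor. The leading constant is sharp. Reversibility is not needed, and the reward restriction can be relaxed by a factor of $(1-\gamma)^{-2}$, or dropped if options pass through the anchors. For policies of period $m$, we determine the worst-case loss up to a constant factor. Our anchors are computed from a solution of the raw problem, and we prove that extensive access to the raw model is necessary for any horizon-free guarantee.

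**Index Terms**—Semi-Markov decision process (SMDP), subgoal option, geodesic metric, state-temporal compression, lower bound

## 1 Introduction

Large state spaces and long decision sequences both make reinforcement learning (RL) expensive. State compression addresses the first difficulty by merging states, and temporal compression addresses the second by replacing actions with options. When the two are combined, one needs to know how much value the smaller problem retains.

Guo *et al.* [1] studied this question for subgoal options. Write $h=1/(1-\gamma)$ and $\Gamma(H)=h(1-\gamma^H)$, where $H$ is the number of decisions. Their Theorem 4 states that compression at RRG threshold $\epsilon$ induces a policy with loss at most

$$2\epsilon\,\Gamma(H)\,(1+h^{-2}). \tag{1}$$

Distinct states are at distance at least 1, and all values lie in $[0,h]$. For $H=\infty$, Eq. (1) therefore gives no information about any nontrivial compression.

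Eq. (1) charges an error to every decision. However, two trajectories that receive the same subgoal end up in the same raw state, so a decision that confuses them also merges them. We use this fact to limit the accumulated error. The contributions are the following.

- We introduce an anchored abstract SMDP and prove the bound $\epsilon\min\{\Gamma(H),1+\log_2N\}$ under weaker conditions on the partition (Theorem 1). For $\gamma=0.995$, $\epsilon=8$, $N=9$ and $H=\infty$, this is below 34, whereas Eq. (1) exceeds 3200.
- We prove the bound $O(\epsilon(\log N+h/m))$ for policies of period $m$, and give a condition under which a stationary policy has horizon-free loss (Theorem 2).
- We prove matching lower bounds (Theorem 3). We also show that no weighting of the averaged model of [1], and no method that reads only a vanishing fraction of the raw model, has a horizon-free guarantee (Theorem 4).

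Section 2 fixes notation and reviews earlier work. Section 3 defines the anchored model. Sections 4 and 5 give the upper and lower bounds, and Section 6 discusses what remains open.

## 2 Background and Related Work

Let $\langle S,A,p,r,\gamma\rangle$ be a finite Markov decision process (MDP) with rewards in $[0,1]$ and $0<\gamma<1$. Transitions may be stochastic.

### 2.1 Temporal Compression

We use the options of Sutton *et al.* [2], specialized to subgoals as in [1]. Let $T_y\ge1$ be the first positive time at which the state is $y$, and put $P(s,y)=\max\mathbb E_s[\gamma^{T_y}]$, maximized over policies. *Option $y$* follows a fixed stationary policy that attains this maximum from every state, and stops at $T_y$. Its expected discounted reward is $R(s,y)$. Given a subgoal set $Y\subseteq S$, the options available at $s$ form the set $\mathcal G(s)=\{y\in Y:P(s,y)>0\}$, assumed nonempty.

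Decisions are made at *stages* $0\le t<H$, where $H\le\infty$. Policies are deterministic unless stated otherwise. A raw policy $\pi=(\pi_t)$ has values in $[0,h]$ satisfying

$$V^\pi_t(s)=R(s,y)+P(s,y)V^\pi_{t+1}(y),\qquad y=\pi_t(s),$$

with $V_H^\pi=0$ for finite $H$. Let $V_t^*$ be the optimal value. The *loss* of a policy with value $V$ is $\max_s(V_0^*(s)-V_0(s))$.

Nachum *et al.* [3] bounded the loss caused by encoding subgoals, and Zhang *et al.* [4] studied the restriction to nearby subgoals. Both works concern the choices available to the high-level policy rather than the merging of its inputs.

### 2.2 State Compression

A compression is a surjection $\phi:S\to X$. We call its preimages *cells* and write $N=|X|$. An *abstract policy* chooses an option $\sigma_t(x)$ from the stage and the current cell alone. The usual abstract model averages rewards and transitions over each cell with weights $w(s\mid x)$ [5].

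Van Roy [6] and Russo [7] showed that suitable weights, or policy gradient methods, make the loss per period proportional to the aggregation error. The total loss then still carries a factor $h$, as does the recent value bound of Guan *et al.* [8]. Scherrer and Lesner [9] used periodic policies to replace one of two factors $h$ by $1/(1-\gamma^m)$ in approximate dynamic programming. We borrow that policy class.

### 2.3 State-Temporal Compression

Guarantees for combined abstractions were given by Abel *et al.* [10], Lobel and Parr [11], Jothimurugan *et al.* [12], and Cipollone *et al.* [13]. These apply to other option classes, and each contains at least one factor $h$. Our use of a pessimistic abstract model follows the conservative planning idea of [12].

The closest work is [1]. Put $\alpha(s,c)=P(s,c)$ for $s\ne c$ and $\alpha(s,s)=1$. With the constants chosen there, the geodesic and RRG metrics are

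$$d_{\rm G}(s,c)=h(1-\alpha(s,c)),\qquad d_{\rm RRG}=h^2\Delta+d_{\rm G},$$

where $\Delta(s,c)=\max_{y\in\mathcal G(s)\cap\mathcal G(c)}|R(s,y)-R(c,y)|$. An *$(\epsilon,d)$-compression* has $d(s,c)\le\epsilon$ for every ordered pair in a cell. We assume $0<\epsilon<h$ throughout.

Our combinatorial tools come from graph algorithms. Charging an error to the growth of a group is the idea behind heavy-path decomposition [14]. Detours polylogarithmic in the number of clusters appear in the cluster aggregation of Busch *et al.* [15]. Chen *et al.* [16] merged directed paths into an arborescence with logarithmically many switches, and our proof of Theorem 2 adapts their algorithm to paths that end in cycles.

## 3 Anchored Compression Framework

Traveling to $y$ by way of $c$ is one way to reach $y$, so

$$P(s,y)\ge\alpha(s,c)P(c,y). \tag{2}$$

In an $(\epsilon,d_{\rm G})$-compression, $\alpha$ is positive within each cell. Hence the states of a cell have the same available options. For two such states $s,c$, an available $y$ and any $v\ge0$, Eq. (2) gives

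$$R(s,y)+P(s,y)v\ \ge\ \alpha(s,c)\,[R(c,y)+P(c,y)v]-\Delta(s,c). \tag{3}$$

For each stage $t$ and cell $x$, choose an *anchor* $c_t(x)\in\phi^{-1}(x)$. An abstract decision $y$ can be executed in two ways.

- *Direct execution* runs option $y$ from the current state, exactly as in [1]. In this case set $\rho=\Delta$.
- *Routed execution*, for $Y=S$, first travels to the current anchor unless already there, and then runs option $y$. The two legs count as one decision. In this case set $\rho=0$.

The second mode resembles the two-stage options of [1, Section 5.2.1], except that the waypoint lies in the cell of departure.

**Definition 1.** *A compression is $\epsilon$-admissible if it is an $(\epsilon,\rho+d_{\rm G})$-compression.*

Every $(\epsilon,d_{\rm RRG})$-compression is admissible in both modes. Every $(\epsilon,d_{\rm G})$-compression is admissible for routed execution. We do not assume that $d_{\rm G}$ is symmetric.

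**Definition 2.** *The anchored SMDP has state space $X$. At stage $t$, option $y$ leads from $x$ to $\phi(y)$, with reward and discounted transition weight*

$$\bar R_t(x,y)=R(c,y)-P(c,y)\rho(y,c'),\qquad \bar P_t(x,y)=P(c,y)\alpha(y,c'), \tag{4}$$

*where $c=c_t(x)$ and $c'=c_{t+1}(\phi(y))$. At the last stage of a finite horizon, take $c'=y$.*

The model thus charges for landing away from the next anchor. Below, $\hat\sigma$ denotes any policy that is optimal for this model from every stage and cell. Such a policy exists because the rewards are bounded and $\bar P_t\le\gamma$. We write $\bar V^\sigma$ for model values and $V^\sigma$ for true values under the chosen execution.

**Lemma 1.** *Let $\phi$ be $\epsilon$-admissible, and fix any anchors, raw policy $\pi$ and state $s_0$. Define*

$$\hat s_t=c_t(\phi(s_t)),\qquad s_{t+1}=\pi_t(\hat s_t),\qquad B_t=\prod_{j<t}P(\hat s_j,s_{j+1})\le\gamma^t.$$

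*Put $e_t=0$ if $s_t=\hat s_t$, and otherwise put $e_t=\max\{0,V_t^\pi(s_t)-V_t^\pi(\hat s_t)+\epsilon\}$. Then*

$$V_0^\pi(s_0)-V_0^{\hat\sigma}(s_0)\le\sum_{t<H}B_te_t. \tag{5}$$

**Proof.** For an abstract policy $\sigma$, a state $s$ and $c=c_t(\phi(s))$, let

$$U_t^\sigma(s)=\alpha(s,c)\bar V_t^\sigma(\phi(s))-\rho(s,c),$$

with $U_H^\sigma=0$ for finite $H$. For $y=\sigma_t(\phi(s))$, Eq. (4) gives

$$U_t^\sigma(s)=\alpha(s,c)\,[R(c,y)+P(c,y)U_{t+1}^\sigma(y)]-\rho(s,c). \tag{6}$$

The true value $V^\sigma$ satisfies Eq. (6) with "$\ge$" in place of "$=$". For direct execution this is Eq. (3). For routed execution it holds because the first leg earns a nonnegative reward. Subtracting,

$$V_t^\sigma(s)-U_t^\sigma(s)\ge\alpha(s,c)P(c,y)\,[V_{t+1}^\sigma(y)-U_{t+1}^\sigma(y)].$$

Both functions are bounded and the coefficient lies in $[0,\gamma]$, so iteration gives $V^\sigma\ge U^\sigma$. By optimality, $V_0^{\hat\sigma}\ge U_0^{\hat\sigma}\ge U_0^\sigma$ for every $\sigma$.

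Now take $\sigma_t(x)=\pi_t(c_t(x))$. Put $G_t=V_t^\pi(s_t)-U_t^\sigma(s_t)$ and $\alpha_t=\alpha(s_t,\hat s_t)$. By Eq. (6),

$$G_t=\big[V_t^\pi(s_t)-\alpha_tV_t^\pi(\hat s_t)+\rho(s_t,\hat s_t)\big]+\alpha_tP(\hat s_t,s_{t+1})G_{t+1}.$$

The bracket vanishes when $s_t=\hat s_t$. Otherwise it is at most $e_t$, since $(1-\alpha_t)V_t^\pi(\hat s_t)\le d_{\rm G}(s_t,\hat s_t)$. Iterating, and using $e_t\ge0$ and $\alpha_t\le1$, proves Eq. (5). □

## 4 Error Bounds for Anchored Compression

In this section $\phi$ is $\epsilon$-admissible. Table 1 compares our bounds with those of [1].

**TABLE 1. Loss Bounds for Compression With Subgoal Options**

| Result | Condition within cells | Loss |
|---|---|---|
| [1, Corollary 1] | $d_{\rm G}\le\epsilon$, with smoothness modulus $\delta$ | $O(\delta(\epsilon)h^3)$ |
| [1, Theorem 4] | $h^2\Delta+d_{\rm G}\le\epsilon$ | $2\epsilon\Gamma(H)(1+h^{-2})$ |
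| Proposition 1, any anchors | $\Delta+d_{\rm G}\le\epsilon$ | $2\epsilon\Gamma(H)$ |
| Theorem 1, chosen anchors | $\Delta+d_{\rm G}\le\epsilon$, or $d_{\rm G}\le\epsilon$ if routed | $\epsilon\min\{\Gamma(H),1+\log_2N\}$ |
| Theorem 2, period $m$ | As for Theorem 1 | $2\epsilon(4+\log_{3/2}N+h/m)$ |

### 4.1 Arbitrary Anchors

The guarantee of Eq. (1) is retained however the anchors are chosen.

**Proposition 1.** *Suppose that execution is direct or that $H=\infty$. For any anchors, $\hat\sigma$ has loss at most $2\epsilon\Gamma(H)$.*

**Proof.** For $s,c$ in one cell, $V_t^*(s)\ge\alpha(s,c)V_t^*(c)-\rho(s,c)$. For direct execution, apply Eq. (3) to an option that is optimal at $c$. For routed execution with $H=\infty$, note that a raw policy can first choose subgoal $c$. Thus optimal values within a cell differ by at most $\epsilon$, and for an optimal $\pi$,

$$e_t\le2\epsilon. \tag{7}$$

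Now apply Lemma 1. □

### 4.2 Stage-Dependent Anchors

**Theorem 1.** *For every $H\le\infty$, either execution mode and every raw policy $\pi$, there are anchors such that*

$$V_0^{\hat\sigma}(s)\ge V_0^\pi(s)-\epsilon\min\{\Gamma(H),\,1+\log_2N\}\qquad\text{for all }s\in S.$$

*In particular, taking $\pi$ optimal, every $(\epsilon,d_{\rm RRG})$-compression supports a directly executed abstract policy with loss at most $\epsilon(1+\log_2N)$.*

The anchors must serve all initial states at once. We select them by following one marker from each cell.

**Algorithm 1. Anchor Selection**

1. Let $c_0(x)$ maximize $V_0^\pi$ in cell $x$, and place one marker there.
2. Once the anchors of stage $t-1$ are fixed, move all markers in each cell $x$ to $\pi_{t-1}(c_{t-1}(x))$. Let $\mu_t(s)$ be the resulting number of markers at $s$.
3. If a cell has no occupied state, choose its stage-$t$ anchor arbitrarily. If it has exactly one, choose that state.
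4. Otherwise, take the two occupied states with the largest scores $F_t(s)=V_t^\pi(s)+\epsilon\log_2\mu_t(s)$. The anchor is whichever of the two has the larger $F_t+V_t^\pi$.

Steps 2–4 are repeated at each stage, with ties broken arbitrarily.

**Proof of Theorem 1.** If every anchor maximizes $V_t^\pi$ in its cell, then $e_t\le\epsilon$, and Lemma 1 gives $\epsilon\Gamma(H)$. It remains to show that Algorithm 1 gives $\epsilon(1+\log_2N)$.

Fix $s_0$. Step 1 ensures $e_0\le\epsilon$. For $t\ge1$, the state $s_t$ is the position of the marker that began in the cell of $s_0$. We claim that

$$e_t\le\epsilon\log_2\frac{\mu_{t+1}(s_{t+1})}{\mu_t(s_t)}. \tag{8}$$

All markers in the cell of $s_t$ move to $s_{t+1}$, so the right side is nonnegative. This settles the case $s_t=\hat s_t$.

Otherwise Step 4 applies. Let $a=\hat s_t$, let $b$ be the other of the two selected states, and abbreviate $V=V_t^\pi$ and $\mu=\mu_t$. Since $s_t\ne a$, we have $F_t(s_t)\le F_t(b)$. This inequality and the choice of $a$ give

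$$V(s_t)-V(b)\le\epsilon\log_2\frac{\mu(b)}{\mu(s_t)},\qquad V(b)-V(a)\le\frac\epsilon2\log_2\frac{\mu(a)}{\mu(b)}.$$

Consequently,

$$V(s_t)-V(a)+\epsilon\le\epsilon\log_2\frac{2\sqrt{\mu(a)\mu(b)}}{\mu(s_t)}.$$

Since $2\sqrt{\mu(a)\mu(b)}\le\mu(a)+\mu(b)\le\mu_{t+1}(s_{t+1})$, Eq. (8) follows.

The bounds in Eq. (8) telescope, and $1\le\mu_t(s_t)\le N$. Hence $\sum_te_t\le\epsilon(1+\log_2N)$, and Lemma 1 completes the proof. □

**Corollary 1.** *Let $Y=S$. With routed execution, every $(\epsilon,d_{\rm G})$-compression supports loss at most $\epsilon(1+\log_2N)$. If also $H=\infty$ and the MDP is deterministic with action-independent rewards, the bound holds relative to the optimum of the MDP itself.*

**Proof.** The first assertion is Theorem 1 with $\rho=0$. In the second setting, a primitive move $s\to s'$ has the same reward and discount as option $s'$, so the two optima coincide. □

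*Computational Complexity.* Given $\pi$ and its values, Algorithm 1 takes $O(|S|)$ operations initially and $O(N)$ per later stage. Lemma 1 uses only the subgoals $\pi_t(c_t(x))$, so the anchored SMDP may be restricted to $N$ states and at most $N$ options per stage. Finding an optimal $\pi$ is a separate cost, $O(H|S|^2)$ by backward induction for finite $H$. Theorem 1 therefore describes how much value a compression retains. It does not make planning from scratch faster.

### 4.3 Periodic and Stationary Anchors

Optimal finite-horizon policies depend on the stage in any case. For $H=\infty$, one may want to count stages only modulo some $m$.

Fix a stationary optimal policy $\pi^*$. Consider sequences $y_0,\dots,y_j$ with $y_0\in\pi^*(S)$ and $y_{i+1}=\pi^*(y_i)$, such that $m$ divides $j$, $\phi(y_j)=\phi(y_0)$ and $y_j\ne y_0$. Let $\theta_m$ be the supremum of $\prod_{i<j}P(y_i,y_{i+1})$ over these sequences, or 0 if there are none. Then $\theta_m\le\gamma^m$.

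**Theorem 2.** *Let $H=\infty$ and $m\ge1$. In either execution mode, there are anchors of period $m$ for which $\hat\sigma$ can be taken to have period $m$ and has loss at most*

$$2\epsilon\Big(3+\log_{3/2}N+\frac1{1-\theta_m}\Big)\le2\epsilon\Big(4+\log_{3/2}N+\frac hm\Big).$$

Thus a counter of $\lceil\log_2h\rceil$ bits always suffices for a horizon-free bound. A stationary policy suffices if no trajectory of $\pi^*$ selects two different subgoals in one cell.

**Proof.** Call $(s,i)\in S\times\mathbb Z_m$ a *point*, with *slot* $(\phi(s),i)$ and successor $(\pi^*(s),i+1)$. For every cell that meets $\pi^*(S)$, choose $s$ in the intersection and form the *route* consisting of $(s,1)$ and its iterated successors.

*Growing prefixes.* We proceed in rounds, as in [16]. Initially every route is active, and its prefix is its first point. We maintain the invariant that all points of active prefixes occupy distinct slots.

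In round $k=0,1,\dots$, extend active prefixes for as long as the invariant permits. The next point of each active route then lies in a slot used by a unique active route, which we call its *blocker*. A route is *closed* if it is its own blocker, and *open* otherwise.

If no route is open, stop, set $J=k$, and give all active routes rank $J$. Otherwise, consider the blocking graph on the open routes. Its out-degrees are at most one, so it is 3-colorable. Deactivate a largest color class, give its routes rank $k$, and freeze their prefixes.

Closed routes remain active and closed. The number of open routes therefore falls by at least a third per round, and $J\le1+\log_{3/2}N$. Prefixes of equal rank use disjoint slots. When a route is deactivated, its blocker stays active, so the blocker has higher rank and its final prefix still uses the blocking slot.

*Choosing anchors.* In each slot used by some prefix, take the anchor from the prefix of highest rank, and give the slot that rank. Choose the other anchors arbitrarily. The anchored model is a finite discounted problem on $X\times\mathbb Z_m$, so it has an optimal policy of period $m$.

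*Counting errors.* Consider the trajectory of Lemma 1 for $\pi^*$. At stage 1 it lies in a used slot. Suppose that its current anchor belongs to a prefix of rank $k$. There are three cases.

1. The anchor is not the last point of the prefix. The next slot then has rank at least $k$. If the rank equals $k$, the trajectory lands on the anchor and incurs no error.
2. The anchor is the last point of a deactivated prefix. The next slot then has rank greater than $k$.
3. The anchor is the last point of a closed prefix. The trajectory then re-enters a slot of that prefix and repeats the same loop of anchors forever. Either it lands exactly on the anchor, or it incurs one error per loop and each loop multiplies $B_t$ by at most $\theta_m$.

Errors can thus occur only at stages 0 and 1, at no more than $J$ rank increases, and in case 3. Their total weight in Eq. (5) is at most $2+J+1/(1-\theta_m)$. Eq. (7) gives the first bound. The second follows from $1/(1-\gamma^m)\le1+h/m$. □

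## 5 Lower Bounds

In this section execution is direct and $Y=S$. An *instance* is an MDP with subgoal options and an $(\epsilon,d_{\rm RRG})$-compression. In all our instances, every two states are mutually adjacent, $d_{\rm G}$ is symmetric, options terminate almost surely, and $\Delta=0$ within cells. The lower bounds therefore apply to the setting of [1].

### 5.1 Construction of Instances

**Lemma 2.** *Let $0<q\le\gamma$. On a finite vertex set, let $\ell$ be symmetric and positive-integer-valued, satisfy the triangle inequality, and have $\ell(v,v)=1$. Let $0\le\tilde R(v,v')\le h(1-q^{\ell(v,v')})$. There is an MDP with subgoal options whose states are $K=K(q,\gamma)$ copies of each vertex, such that*

$$P(s,y)=q^{\ell(v,v')},\qquad R(s,y)=\tilde R(v,v')$$

*for all copies $s$ of $v$ and $y$ of $v'$.*

**Proof.** Extend $\ell$ and $\tilde R$ to copies. Define $p_j\in(0,1]$ by $q^j=\gamma(p_j+(1-p_j)q^j)$, and take $K\ge1+1/p_1$.

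At $s$, the action "try $y$" moves to $y$ with probability $p_{\ell(s,y)}$. Otherwise it moves to a uniformly random copy of the current vertex other than $y$. Its reward is $\tilde R(s,y)/(h(1-q^{\ell(s,y)}))$. Let option $y$ repeat this action. Its duration is geometric, and it has the stated discount and reward.

To check that this option maximizes $\mathbb E[\gamma^{T_y}]$, put $f(y)=1$ and $f(z)=q^{\ell(z,y)}$ for $z\ne y$. It suffices to show that $\gamma\,\mathbb E[f(s')]\le q^{\ell(s,y)}$ for every action at $s$, where $s'$ is the next state.

Suppose first that $s$ and $y$ are copies of different vertices. For the action "try $z$" with $j=\ell(s,z)$, the triangle inequality gives $f(z)\le q^{-j}f(s)$. Hence

$$\gamma\,(p_jf(z)+(1-p_j)f(s))\le f(s).$$

If $s$ and $y$ are copies of the same vertex, every action hits $y$ with probability at most $p_1$, and $f\le q$ elsewhere. Hence $\gamma\,\mathbb E[f(s')]\le\gamma(p_1+(1-p_1)q)=q$. □

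We say that option $v\to v'$ lasts $\ell(v,v')$ *ticks*. If its reward is $h(1-q^k)$, we call its first $k$ ticks *paid*. Number the ticks of a run from zero, and regard ticks after the last option as unpaid. Tick $i$ is worth $h(1-q)q^i$. All ticks together are worth $h$, and the value of a run is the worth of its paid ticks.

We always place the copies of a vertex in one cell. If rewards depend on the starting vertex only through its cell, and $\ell\le k$ within cells, we obtain an $(h(1-q^k),d_{\rm RRG})$-compression.

### 5.2 Tightness of the Error Bounds

**Theorem 3.** *There is an absolute constant $\kappa>0$ with the following properties. Let $2\le\epsilon\le h/8$ and $N\ge3$.*

*(a) For $2\le H\le\infty$, some instance with at most $N$ cells forces every abstract policy, even a randomized one, to have loss at least $\kappa\min\{h,\epsilon H,\epsilon\log_2N\}$.*

*(b) Fix $\epsilon$ and an integer $D\ge1$, and let $N=2^D+1$ and $H=D+1$. As $\gamma\to1$, there are instances on which every deterministic abstract policy has loss at least $\epsilon D-o(1)$.*

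*(c) For $H=\infty$ and $m\ge1$, some instance with at most $N$ cells forces every deterministic abstract policy of period $m$ to have loss at least $\kappa\min\{h,\epsilon(\log_2N+h/m)\}$.*

Since the loss never exceeds $h$, parts (a) and (c) match Theorems 1 and 2 up to constants. In part (b), Theorem 1 gives at most $\epsilon(D+1)$, so its leading constant is sharp.

**Proof.** For (a) and (b) we use a binary tree, the standard hard example for merging paths [16]. Here we must also rule out policies that wait or jump between branches.

*The tree instance.* Let $q=1-\epsilon/h$. The vertices are a terminal $z$ and the pairs $(u,i)$, with *lane* $u\in\{0,1\}^D$ and *level* $0\le i\le D$. Two vertices on level $i$ share a cell if their lanes agree in all coordinates beyond the first $i+1$. The terminal has its own cell.

These $2^D+1$ cells form a tree rooted at $\{z\}$, in which the parent of the cell of $(u,i)$, $i<D$, is the cell of $(u,i+1)$. Each cell has at most two children, and siblings have disjoint sets of lanes.

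Between distinct vertices, $\ell$ is the shortest-path distance for edges of length 1 within cells, length $L$ between $(u,i)$ and $(u,i+1)$, and length $M$ between level $D$ and $z$.

A *climb* goes from $(u,i)$ to $(u',i+1)$, where $(u',i)$ is in the current cell. It lasts $L$ ticks if $u'=u$ and $L+1$ ticks otherwise, and its first $L$ ticks are paid. Options from level $D$ to $z$ are fully paid. Nothing else is paid.

Fix one copy of each level-0 vertex as a *start*. For $H\ge D+1$, each start has optimal value at least $h-hq^M$. The loss there is thus at least the worth of the unpaid ticks minus $hq^M$. We take $M$ large enough to make this last term negligible.

*Part (a).* Take $L=1$ and

$$D=\min\{\lfloor\log_2(N-1)\rfloor,\ H-1,\ \lfloor h/(4\epsilon)\rfloor\}.$$

Fix a deterministic $\sigma$. Call a start *cheap* if fewer than $D/100$ of its first $2D$ ticks are unpaid. We show that at most half of the starts are cheap.

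If $D\le100$, a cheap run begins with a climb that keeps its lane. This happens for at most one of the two starts in each cell.

Now let $D>100$ and $n=\lfloor D/2\rfloor$. An option that begins in the first $D$ ticks begins below level $D$, so it has at most one paid tick. In a cheap run, more than $0.99D\ge n+2$ of these ticks are paid. Hence decisions $0,\dots,n$ end within the first $D$ ticks, and they contain $\nu<D/100$ unpaid ticks in total.

For cells $x,x'$, set $\lambda_t(x,x')=0$ if $x'$ is the parent of $x$ and the subgoal $\sigma_{t+1}(x')$ lies in a lane of $x$. Otherwise, let $\lambda_t(x,x')$ be the larger of 1 and their distance in the tree. Consider a cheap run through cells $x_0,x_1,\dots$, and a stage $t<n$.

- If decision $t$ is not a climb, it has at least $\lambda_t(x_t,x_{t+1})$ unpaid ticks.
- If it is a climb of weight 1, decision $t+1$ is not a climb that keeps its lane, so that decision has an unpaid tick.

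Therefore $\sum_{t<n}\lambda_t(x_t,x_{t+1})\le2\nu<D/50$. Also, the first $n$ decisions include at least $n-\nu$ climbs and descend at most $\nu$ levels in total. Thus $x_n$ has level at least $n-D/50$ and below $D$, which leaves at most $2^{D-n+D/50}$ possible cells.

Let $Z_t(x)$ be the sum of $16^{-\sum_{j<t}\lambda_j(x_j,x_{j+1})}$ over all starts whose runs have $x_t=x$. Then $Z_0\le2$. For fixed $x'$, at most one $x$ has weight 0, and at most $2^{j+1}$ have weight $j\ge1$. Hence

$$\max_xZ_{t+1}(x)\le\Big(1+\sum_{j\ge1}2^{j+1}16^{-j}\Big)\max_xZ_t(x)=\frac97\max_xZ_t(x).$$

The number of cheap starts is therefore at most

$$2^{D-n+D/50}\cdot2\,(9/7)^n\cdot16^{D/50}=2^{D+1+D/10}(9/14)^n<2^{D-1},$$

where we used $\log_2(14/9)>0.6$ and $D>100$.

Since $q^{2D}\ge1/2$, the average loss over the starts is at least $\epsilon D/400-hq^M$. A randomized abstract policy is a mixture of deterministic ones, so it obeys the same bound.

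*Part (b).* Take $L=D$. We show that some run has at least $D$ unpaid ticks among its first $D(D+2)$.

A run that never takes a paid option to $z$ has at most $D(D+1)$ paid ticks, so it qualifies. Suppose that a run takes such an option, but its first $D$ decisions are not all climbs. Before that option, it must change level by a non-climb. This costs at least $D$ unpaid ticks after at most $D^2$ paid ones, so the run again qualifies.

Otherwise every run begins with $D$ climbs, and each cell on level $i<D$ is visited at stage $i$. Descend from the cell on level $D-1$, always moving to the child that excludes the lane chosen by the policy. On level 0, start in the lane that was not chosen. This run changes lane in each of its $D$ climbs, so it qualifies.

The loss is at least $\epsilon Dq^{D(D+2)}-hq^M$, which tends to $\epsilon D$ as $\gamma\to1$ for suitable $M$.

*Part (c).* If $m>h/12$, part (a) suffices. Otherwise let $q=\gamma$ and $k=\lfloor\epsilon\rfloor$, and take the vertex set $\mathbb Z_{9mk}$. Let $\ell$ be the cyclic distance clipped to $[1,k]$. The cells are the residue classes modulo 3. The first tick of $v\to v'$ is paid if $v'\equiv v+1\pmod 3$, and no other tick is paid. Always moving by $+1$ has value $h$.

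A deterministic policy of period $m$ uses at most $3m$ subgoals. Start at one of them, and consider any $6m$ consecutive decisions, with $\nu$ unpaid ticks in total. If one of them covers cyclic distance at least $k$, then $\nu\ge k-1$.

Otherwise these decisions lift to a walk on $\mathbb Z$ with range below $9mk$, which therefore visits at most $3m$ integers. A step $\delta\ne+1$ has at least $\max\{1,|\delta|/2\}$ unpaid ticks. So at least $6m-\nu$ steps equal $+1$, and the total backward distance is at most $2\nu$. The steps $+1$ use at most $3m$ distinct unit intervals, and each reuse requires a backward crossing of that interval. Thus $2\nu\ge3m-\nu$, that is, $\nu\ge m$.

Put $b=\min\{k-1,m\}$. Counting paid ticks from zero, the $i$th is preceded by at least $b\lfloor i/(6m)\rfloor$ unpaid ticks. The value is therefore at most $h(1-\gamma^{6m})/(1-\gamma^{6m+b})$, and the loss is at least

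$$h\gamma^{6m}\frac{1-\gamma^b}{1-\gamma^{6m+b}}\ge\frac h2\cdot\frac b{6m+b}\ge\frac1{42}\min\Big\{h,\frac{\epsilon h}m\Big\}.$$

The harder of this instance and the one in part (a) proves (c). □

### 5.3 Limits of Averaged Models and Partial Information

Theorem 1 changes the abstract model of [1] and consults the raw problem. Neither feature can be avoided.

**Theorem 4.** *Let $H=\infty$ and $1\le\epsilon\le h/8$.*

*(a) On some instance with three cells, every optimal policy of the averaged SMDP has loss at least $h/20$. This holds for all weights, including stage-dependent ones.*

*(b) Fix $\epsilon$ and $\gamma$. Suppose that an algorithm is given the partition and queries entries $(R(s,y),P(s,y))$. If on every three-cell instance it returns a deterministic policy of loss below $h/20$ with probability at least $2/3$, then it makes $\Omega(|S|^2)$ queries in the worst case.*

On the same instances, Theorem 1 gives loss below $2.6\epsilon$.

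**Proof.** Let $q=1-\epsilon/h$. Take cells $C_0=\{v_0\}$, $C_1$ and $C_2$, the last two with $n\ge2$ vertices each. Lengths between $C_1$ and $C_2$ are 2, except for one *fast pair* $(v_1,v_2)\in C_1\times C_2$. All other lengths are 1. The paid ticks are the first ticks of options from $C_i$ to $C_{i+1\bmod3}$. The cycle $v_0,v_1,v_2$ has value $h$.

Five consecutive paid ticks come from five consecutive options, the first four of length 1. One of the second, third and fourth goes from $C_1$ to $C_2$. It must be $v_1\to v_2$, preceded by $v_0\to v_1$. Hence, if a run omits either of these two options during its first $5J$ decisions, its unpaid ticks are worth at least

$$\epsilon q^4\sum_{i<J}q^{5i}\ge\frac h{10}(1-q^{5J}). \tag{9}$$

For (a), multiply the reward of $v_0\to v_1$ by $19/20$. The optimal value at $v_0$ is still at least $19h/20$. In every averaged model, any other vertex of $C_1$ offers the same transition from $C_0$ with a larger reward. An optimal abstract policy therefore never uses $v_0\to v_1$. By Eq. (9), its true value is at most $9h/10$.

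For (b), keep the original rewards, draw the fast pair uniformly, and choose $J$ with $q^{5J}\le1/2$. Suppose that the algorithm makes at most $n^2/2$ queries. Fix its random bits and run it on the instance with no fast pair. Its queries, together with the first $5J$ options that its output takes from a fixed copy of $v_0$, involve at most $n^2/2+5J$ vertex pairs.

If the fast pair is not among them, the algorithm returns the same policy on the true instance. That policy selects the same subgoals, and by Eq. (9) it loses at least $h/20$. For large $n$ this event has probability greater than $1/3$. Since $|S|=(2n+1)K$, the claim follows. □

## 6 Conclusions and Discussions

For $2\le\epsilon\le h/8$, $N\ge3$ and $H\ge2$, the worst-case loss of the best abstract policy under RRG compression is $\Theta(\min\{h,\epsilon H,\epsilon\log N\})$. Over an infinite horizon, restricting to deterministic policies of period $m$ changes this to $\Theta(\min\{h,\epsilon(\log N+h/m)\})$. The anchored SMDP attains both rates. Three questions remain.

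*First, Can Good Anchors Be Learned Cheaply in Structured Environments?* Theorem 4 excludes this in the worst case. Its hidden fast pair does not resemble a low-dimensional navigation task, so geometric assumptions may allow much less work.

*Second, Is the Reward Restriction Needed for Direct Execution?* We removed it by routing through anchors. For $H=\infty$, we do not know whether plain subgoal options can achieve a comparable bound under geodesic compression alone.

*Third, What Happens When Options End Only Near Their Subgoals?* Our proofs rely on trajectories merging exactly. A learned option with a dispersed terminal state can separate them again, and the resulting loss has yet to be determined.
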